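\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}

\title[Quadratic Bounds for Clock Networks]{Quadratic Bounds for the Information Flow Problem on Clock Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R\subset\Z^+$ be finite, with $\gcd(R)=1$ and $r=\max(R)\ge2$. In the clock network $N_n(R)$, the senders $v_1,\dots,v_r$ must reach the receivers $v_{n+1},\dots,v_{n+r}$, and each node $v_k$ with $k>r$ hears the nodes $v_{k-j}$ with $j\in R$. Atkins proved that there is a linear solution over every $\Z_s$ when $n\ge3r^3$. We show that $n\ge217r^2$ suffices; the exponent is best possible. If all prime factors of $s$ are sufficiently large in terms of $r$, then $n\ge2r^2+r-2$ suffices. For such $s$ and $r\ge3$, the network $N_n(\{r-1,r\})$ has no linear solution at $n=2r^2-4r+1$. We also show that for every $R$ and $s$, up to a factor polynomial in $\min(|R|,\log r)$, the threshold for solvability is $r$ times the diameter of the Cayley digraph of $\Z_r$ generated by $R$.
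\end{abstract}

\maketitle

\section{The Information Flow Problem}

Network coding \cite{ACLY} allows the nodes of a network to combine the messages that they receive. Riis \cite{Riis} related the solvability of networks to the guessing numbers of digraphs and raised the case of clock digraphs. Those with two step lengths were studied by Wu, Cameron and Riis \cite{WCR}. Atkins \cite[Corollary 4.7]{Atkins} answered the question of Riis with a cubic bound on the length needed to solve a clock network, and we know of no later improvement. Theorem~\ref{thm:quadratic} gives a quadratic bound. Theorem~\ref{thm:diameter} and Corollary~\ref{cor:sharp} refine it in two directions.

Throughout, $R$ is a finite set of positive integers with $\gcd(R)=1$ and $r=\max(R)\ge2$, and $s\ge2$ is an integer.

\begin{defn}
For $n\ge r$, the \emph{clock network} $N_n(R)$ has vertices $v_1,\dots,v_{n+r}$, with an edge $v_iv_k$ whenever $k>r$ and $k-i\in R$. A \emph{circuit} over $\Z_s$ consists of functions $f_k$ which extend each input $(X_1,\dots,X_r)\in\Z_s^r$ by the rule
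$$X_k=f_k(X_{k-j}\mid j\in R),\qquad r<k\le n+r.$$
The network is \emph{$s$-solvable} if some circuit gives $X_{n+i}=X_i$ for $1\le i\le r$ on every input. It is \emph{linearly $s$-solvable} if the $f_k$ can be chosen $\Z_s$-linear.
\end{defn}

\begin{defn}
Let $n_0(R,s)$ be the least $m\ge r$ such that $N_n(R)$ is $s$-solvable for every $n\ge m$. Define $n_1(R,s)$ in the same way for linear $s$-solvability. Thus $n_0(R,s)\le n_1(R,s)$.
\end{defn}

\begin{defn}
The \emph{diameter} $D=D(R)$ is the least integer such that every element of $\Z_r$ is a sum of at most $D$ elements of $R$, with repetition allowed. A subset of $R$ is \emph{dissociated} if its subset sums are distinct modulo $r$. Let $\kappa=\kappa(R)$ be the largest size of a dissociated subset, so that
$$1\le\kappa\le\min(|R|-1,\log_2r).$$
\end{defn}

Atkins proved that $n_1(R,s)\le3r^3$, and that $n_0(\{1,r\},s)\ge r^2-r$ for $r\ge3$. He left open the value of $n_0(R)=\max_sn_0(R,s)$ for general $R$. We prove the following.
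\begin{itemize}
\item For all $R$ and $s$, we have $n_1(R,s)\le217r^2$ (Theorem~\ref{thm:quadratic}).
\item For all $R$ and $s$, both thresholds lie between $rD/(96\kappa^2)$ and $C\kappa^3rD$, where $C$ is an absolute constant (Theorem~\ref{thm:diameter}). In particular $n_0(R)=\Theta(rD)$ when $|R|$ is bounded.
\item If all prime factors of $s$ are sufficiently large in terms of $r$, then the largest value of $n_1(R,s)$ with $\max(R)=r$ is $2r^2+O(r)$ (Corollary~\ref{cor:sharp}).
\end{itemize}
Each upper bound also applies to the clock digraph, which is the Cayley digraph of $\Z_n$ generated by $R$. If $n>r$ and $N_n(R)$ is linearly $s$-solvable, then this digraph has guessing number $r$ and information defect $n-r$ over $\Z_s$ (\cite{Riis}; see \cite[Theorem 1.5]{Atkins}).

We view a linear circuit as a computation on $r$ \emph{registers}, indexed by $\Z_r$, and write $x_u$ for the content of register $u$. This is the viewpoint behind the step matrices of \cite{Atkins}. The value $X_k$ is stored in register $k\bmod r$, where it replaces $X_{k-r}$. So step $k$ replaces $x_k$ by a linear combination of the $x_{k-j}$, $j\in R$. Since $r\in R$, a step may leave its register unchanged. A \emph{sweep} is a block of $r$ steps which updates registers $1,\dots,r$ in turn. The circuit solves $N_n(R)$ exactly when its net effect is the \emph{rotation by $n$}, which moves the content of each register $u$ to register $u+n$.

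The following definition, and all our factorisations into layers, are valid over any commutative ring.

\begin{defn}
For distinct registers $u$ and $w$, let $E_{wu}(\lambda)$ be the operation which adds $\lambda x_u$ to $x_w$. It has \emph{source} $u$ and \emph{target} $w$. It is a \emph{gate} if $w-u$ is congruent modulo $r$ to an element of $R$.
\begin{itemize}
\item A \emph{transfer} is a product of operations $E_{wu}(\lambda_{wu})$ on pairwise disjoint pairs $(u,w)$.
\item A \emph{layer} is either a transfer consisting of gates, or a change of sign of some registers.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:layers}
If the rotation by $n$ is a product of at most $\lfloor n/r\rfloor$ layers over $\Z_s$, then $N_n(R)$ is linearly $s$-solvable.
\end{prop}
\begin{proof}
No source in a layer is also a target, so one sweep can perform any layer. Perform the layers in order and let the remaining steps do nothing.
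\end{proof}

\begin{prop}\label{prop:swap}
Given disjoint pairs $(u,w)$, the contents within every pair can be exchanged by three transfers and one layer. The first and third transfers go from each $u$ to its partner $w$, and the second goes from $w$ to $u$.
\end{prop}
\begin{proof}
On each pair use $(x,y)\mapsto(x,x+y)\mapsto(-y,x+y)\mapsto(-y,x)\mapsto(y,x)$.
\end{proof}

\section{General Clock Networks}

On a path with gates in both directions, every invertible binary matrix can be computed in a linear number of layers \cite{KMS}. Our gates may point in one direction only, so neighbouring registers cannot be exchanged cheaply. Instead we let each target read a neighbour whose successive contents span everything before it. A probabilistic spanning argument of this kind was used by Peres and Sly \cite{PS} for the random walk on unitriangular matrices over a prime field. The construction below is explicit and works over the integers.

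\begin{prop}\label{prop:path}
Let $z_1,\dots,z_N$ be distinct registers such that each $z_{i+1}-z_i$ is congruent to an element of $R$. Any transfer whose pairs have the form $(z_i,z_j)$ with $i<j$ is a product of at most $36N$ layers involving only these registers.
\end{prop}
\begin{proof}
Split the transfer in two according to the parity of the position of the target. It is then enough to use $18N$ layers when no two targets are consecutive.

Let $y_1,\dots,y_q$ be the registers of the path which are not targets, in order. They include $z_1$ and all the sources. For $2\le j\le q$ put $G_j=E_{y_jy_{j-1}}(1)$. If $y_{j-1}$ and $y_j$ are consecutive on the path, then $G_j$ is a gate. Otherwise a single target $w$ lies between them, and $G_j$ is obtained by applying the four gates
$$E_{y_jw}(-1),\quad E_{wy_{j-1}}(1),\quad E_{y_jw}(1),\quad E_{wy_{j-1}}(-1)$$
in the order listed.

For all $1\le t<j\le q$, apply $G_j$ at time $2t-j$. Fewer than $2N$ different times occur. Operations with the same time have indices $j$ of the same parity, so they involve disjoint sets of registers and together need at most four layers.

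Let $Y_j(t)$ be the content of $y_j$ after its $t$th update, for $0\le t<j$. At time $2t-j$ the register $y_{j-1}$ has been updated exactly $t-1$ times. Hence $Y_j(t)=Y_j(t-1)+Y_{j-1}(t-1)$, and by induction $Y_j(t)=\sum_{c=0}^t\binom tcY_{j-c}(0)$. Binomial inversion gives
\begin{equation}\label{eq:inversion}
Y_{j-c}(0)=\sum_{t=0}^c(-1)^{c-t}\binom ctY_j(t),\qquad0\le c<j.
\end{equation}

Each target $w$ immediately follows some $y_j$ on the path, and has to receive $\lambda Y_{j-c}(0)$ for some $\lambda$ and some $0\le c<j$. For $0\le t\le c$, insert the gate
$$E_{wy_j}\left((-1)^{c-t}\tbinom ct\lambda\right)$$
just after the $t$th update of $y_j$, or at the very start if $t=0$. Different targets follow different registers $y_j$, so this costs one layer for each time and one at the start. The inserted gates do not alter any $Y_j(t)$, and the $G_j$ do not alter the targets. By \eqref{eq:inversion}, every target receives the required amount.

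Finally, undo all applications of the $G_j$ in reverse order. This restores the registers $y_j$. We have used at most $9(2N-1)+1\le18N$ layers.
\end{proof}

\begin{prop}\label{prop:cycle}
If $a\in R$ has order $L\ge2$ in $\Z_r$, then the rotation by any multiple $ca$ is a product of at most $217L$ layers.
\end{prop}
\begin{proof}
Each coset of $\langle a\rangle$ is a directed cycle of length $L$ with steps $a$, and we treat all cosets in parallel. Label such a cycle by $\Z_L$. The rotation is the reflection $i\mapsto-i$ followed by the reflection $i\mapsto c-i$.

A reflection exchanges two disjoint arcs of the cycle and fixes the other vertices. By Proposition~\ref{prop:swap}, it needs one layer and three transfers, each going from one arc to the other. For each transfer, list the cycle as a path starting at the first vertex of the arc of sources. Every source then precedes every target, and Proposition~\ref{prop:path} applies. The total is at most $2(3\cdot36L+1)\le217L$.
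\end{proof}

\begin{thm}\label{thm:quadratic}
For every $n\ge217r^2$ and every $s\ge2$, the network $N_n(R)$ is linearly $s$-solvable.
\end{thm}
\begin{proof}
Choose a minimal subset $\{a_1,\dots,a_k\}$ of $R$ which generates $\Z_r$, and let $L_j$ be the order of $a_j$. By minimality, for each $i$ there is a prime $p_i$ which divides $r$ and every $a_j$ with $j\ne i$, but does not divide $a_i$. These primes are distinct, so
$$\gcd(a_j,r)\ge\prod_{i\ne j}p_i\ge2^{k-1}\ge k.$$
Thus $L_1+\dots+L_k\le r$. Write $n\equiv\sum_jc_ja_j\pmod r$. By Proposition~\ref{prop:cycle}, the rotation by $n$ is a product of at most $217r$ layers. Now apply Proposition~\ref{prop:layers}.
\end{proof}

\section{Analysis of a Given Set $R$}

In this section we show that the diameter governs both thresholds. Fix a dissociated set $\Lambda\subseteq R$ of size $\kappa$. For integers $t\ge0$ put
$$Q_t=\Big\{\sum_{b\in\Lambda}c_bb\;\Big|\;c_b\in\Z,\ |c_b|\le t\Big\}\subseteq\Z_r.$$
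We regard $R$ as a subset of $\Z_r$ where convenient.

\begin{prop}\label{prop:box}
We have $R\subseteq Q_1$, so there is a least integer $\delta\ge1$ with $Q_\delta=\Z_r$. Every element of $\Z_r$ has the form $\sum_{b\in\Lambda}c_bb$ with $0\le c_b\le2\delta$, and
$$\delta\le D\le2\kappa\delta.$$
\end{prop}
\begin{proof}
If $a\in R\setminus\Lambda$, then two different subsets of $\Lambda\cup\{a\}$ have the same sum modulo $r$. Exactly one of them contains $a$, since $\Lambda$ is dissociated. So $R\subseteq Q_1$, and hence $Q_D=\Z_r$. Translating $Q_\delta=\Z_r$ by $\delta\sum_{b\in\Lambda}b$ gives the stated representation, which implies $D\le2\kappa\delta$.
\end{proof}

\begin{prop}\label{prop:hop}
Let $a\in R$ have order $L$ in $\Z_r$, and let $\ell$ be an integer with $1\le\ell\le L/2$. Any transfer whose pairs have the form $(u,u+c_ua)$ with $1\le c_u\le\ell$ is a product of at most $432\ell$ layers.
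\end{prop}
\begin{proof}
Cut each cycle with steps $a$ into at least two arcs, each having between $\ell$ and $2\ell$ vertices. Colour the arcs with three colours so that cyclically consecutive arcs differ. Each pair lies in the path formed by the arc of its source and the following arc. For source arcs of one colour these paths are disjoint, and each has at most $4\ell$ vertices. By Proposition~\ref{prop:path}, each colour needs at most $144\ell$ layers.
\end{proof}

To handle an arbitrary transfer, we send each pair through an intermediate register, as in the routing scheme of Valiant and Brebner \cite{VB}. We choose these registers by the following theorem of Haxell.

\begin{thm}[\cite{Haxell}]\label{thm:haxell}
Suppose that the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, are partitioned into classes of size at least $2\Delta$. Then some independent set contains one vertex from each class.
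\end{thm}

\begin{prop}\label{prop:routing}
Every transfer is a product of $O(\kappa^3\delta)$ layers, where the implied constant is absolute.
\end{prop}
\begin{proof}
Put $h=2\kappa$, and let $b_1,\dots,b_h$ list each element of $\Lambda$ twice. Let $L_j\ge2$ be the order of $b_j$, and put $\ell_j=\min(\delta,\lfloor L_j/2\rfloor)$. In Proposition~\ref{prop:box}, reduce each coefficient modulo the order of its generator and split it into two nearly equal parts. This gives, for each $g\in\Z_r$, a representation
$$g=\sum_{j=1}^hc_j(g)b_j,\qquad0\le c_j(g)\le\ell_j,$$
which we fix.

For a pair $(u,w)$ of the transfer and $g\in\Z_r$, put $g'=w-u-g$. Define the \emph{route} $z_0,\dots,z_{2h}$ from $u$ to $w$ by
$$z_j=u+\sum_{i\le j}c_i(g)b_i,\qquad z_{h+j}=w-\sum_{i>j}c_i(g')b_i\qquad(0\le j\le h).$$
Both formulas give $z_h=u+g$. We count routes by their labels $(u,w,g)$. For a given position $j$ and register $z$, at most $r$ routes have $z_j=z$. Indeed, if $j\le h$ then $g$ determines $u$, and so the pair. If $j>h$ then $g'$ determines $w$, and so the pair and $g$. Thus each route shares a register with at most $\Delta=(2h+1)^2r$ routes.

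Take $2(2h+1)^2$ colours. Form a graph whose vertices are the coloured routes, joining two if they belong to different pairs, have the same colour and share a register. Its maximum degree is at most $\Delta$, and each pair has $2\Delta$ coloured routes. By Theorem~\ref{thm:haxell}, we can choose one coloured route for each pair so that routes of the same colour are disjoint. It remains to perform the operations of one colour in $O(h\delta)$ layers.

Erase the loops of each route of this colour. This leaves distinct registers $u=y_0,y_1,\dots,y_k=w$ and indices $j_1<\dots<j_k$ with $(y_{i-1},y_i)=(z_{j_i-1},z_{j_i})$. Say that an operation from $y_{i-1}$ to $y_i$ belongs to \emph{stage} $j_i$. Each route has at most one pair in each stage, and all pairs in a stage use the same generator. By Proposition~\ref{prop:hop}, a stage can be performed on all these routes at once, with any coefficients, in at most $432\delta$ layers.

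We now use the standard device of computing and uncomputing. Suppose that $E_{wu}(\lambda)$ is required. Pass through the stages in increasing order, applying $E_{y_iy_{i-1}}(1)$ for $i<k$ and then $E_{y_ky_{k-1}}(\lambda)$. Next pass through them in decreasing order, undoing the operations with $i<k$. The net effect is to add $\lambda(x_{y_0}+\dots+x_{y_{k-1}})$ to $x_w$. Repeat both passes with $-\lambda$ in place of $\lambda$, omitting the operations with $i=1$. This subtracts $\lambda(x_{y_1}+\dots+x_{y_{k-1}})$ from $x_w$, which leaves exactly $E_{wu}(\lambda)$. The four passes need at most $8h\cdot432\delta$ layers.
\end{proof}

The lower bound is a cut argument, and it applies to non-linear circuits as well.

\begin{lem}\label{lem:cut}
Let $S\subset\Z_r$ with $1\le|S|\le r/2$, and put $\partial S=(S+R)\setminus S$. Then
$$n_0(R,s)\ge\frac{r|S|}{6|\partial S|}.$$
\end{lem}
\begin{proof}
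The set $\partial S$ is non-empty because $R$ generates $\Z_r$. Write $n_0=n_0(R,s)$. As $n$ runs over $r$ consecutive integers, the set $I=\{i\in S\mid i+n\notin S\}$ has average size $|S|(1-|S|/r)$. So we can choose $n_0\le n<n_0+r$ with $|I|\ge|S|/2$.

Take a circuit which solves $N_n(R)$, and set the inputs outside $I$ to zero. Let $W$ be the set of indices $r<k\le n+r$ whose residues lie in $\partial S$. If $k>r$ has residue outside $S\cup\partial S$, then all in-neighbours of $v_k$ have residues outside $S$. By induction on $k$, every $X_k$ with residue outside $S$ is therefore a function of $(X_j\mid j\in W)$. These values include the outputs corresponding to $I$, so $s^{|I|}\le s^{|W|}$. As $n_0\ge r$, we obtain
$$|S|/2\le|W|\le|\partial S|\lceil n/r\rceil\le3|\partial S|n_0/r.$$
\end{proof}

\begin{thm}\label{thm:diameter}
There is an absolute constant $C$ such that, for all $R$ and $s$,
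$$\frac{rD}{96\kappa^2}\le n_0(R,s)\le n_1(R,s)\le C\kappa^3rD.$$
\end{thm}
\begin{proof}
By Proposition~\ref{prop:box}, it suffices to show that
\begin{equation}\label{eq:delta}
n_0(R,s)\ge\frac{r\delta}{48\kappa}\qquad\text{and}\qquad n_1(R,s)\le C\kappa^3r\delta.
\end{equation}
The rotation by $n$ is the product of the involutions $u\mapsto-u$ and $u\mapsto n-u$. So the upper bound follows from Propositions~\ref{prop:layers}, \ref{prop:swap} and~\ref{prop:routing}.

For the lower bound, put $t=\lfloor(\delta-1)/2\rfloor$, so that $2t+1\ge\delta/2$. We show that $n_0(R,s)\ge r(2t+1)/(24\kappa)$. Since $n_0(R,s)\ge r$, we may assume that $2t+1\ge2\kappa$. We have $Q_t+Q_t=Q_{2t}\ne\Z_r$, and hence $|Q_t|\le r/2$.

Consider any set of the form $T=T'+\{-t,\dots,t\}b$ in $\Z_r$. In a coset of $\langle b\rangle$ not contained in $T$, every maximal run of $T$ with steps $b$ has at least $2t+1$ elements. Adding $\{-b,0,b\}$ lengthens each run by at most two, so it multiplies $|T|$ by at most $1+2/(2t+1)$. Doing this for each $b\in\Lambda$ in turn gives
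$$\frac{|Q_{t+1}|}{|Q_t|}\le\Big(1+\frac2{2t+1}\Big)^\kappa\le1+\frac{4\kappa}{2t+1},$$
because $e^x\le1+2x$ for $0\le x\le1$. Since $\partial Q_t\subseteq Q_{t+1}\setminus Q_t$, Lemma~\ref{lem:cut} with $S=Q_t$ completes the proof.
\end{proof}

\begin{cor}\label{cor:size}
For all $R$ and $s$ we have $n_1(R,s)=O\big(r^2(\log|R|)^3/|R|\big)$, where the implied constant is absolute.
\end{cor}
\begin{proof}
The undirected graph on $\Z_r$ in which $u$ has closed neighbourhood $u+Q_1$ has diameter $\delta$. If we take every third vertex of a shortest path, then their closed neighbourhoods are disjoint. So $\delta\le3r/|Q_1|$. Also $|Q_1|\ge2^\kappa$, so \eqref{eq:delta} gives
$$n_1(R,s)\le3Cr^2(\log_2|Q_1|)^3/|Q_1|.$$
The claim follows because $|Q_1|\ge|R|\ge2$ and $(\log x)^3/x$ decreases for $x\ge e^3$.
\end{proof}

\begin{ex}
For $R=\{1,\dots,k\}\cup\{r\}$ with $k<r$, take $S$ in Lemma~\ref{lem:cut} to be an interval of length $\lfloor r/2\rfloor$. This gives $n_0(R,s)\ge r\lfloor r/2\rfloor/(6k)$, so Corollary~\ref{cor:size} is sharp apart from its logarithmic factor. For $R=\{1,m,m^2,\dots,m^d\}$ we have $D=d(m-1)$. So for fixed $d$, both thresholds have order $r^{1+1/d}$.
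\end{ex}

\section{Alphabets with No Small Prime Factor}

We now find the leading constant for linear solvability when $s$ has only large prime factors. We use the matrix formulation of \cite[Theorem 4.6]{Atkins}.

\begin{defn}
An \emph{$R$-atomic} matrix is the $r\times r$ matrix of a map
$$(X_{k-r},\dots,X_{k-1})\mapsto\Big(X_{k-r+1},\dots,X_{k-1},\sum_{j\in R}\alpha_jX_{k-j}\Big).$$
Its determinant is $\pm\alpha_r$. Let $P$ be the $R$-atomic matrix with $\alpha_r=1$ and all other $\alpha_j$ zero.
\end{defn}

Thus a linear solution of $N_n(R)$ is a factorisation of $I_r$ into $n$ $R$-atomic matrices, and a sweep is a product of $r$ of them. We also need the following consequence of Gaussian elimination and Proposition~\ref{prop:routing}: over any field, every matrix in $\SL_r$ is a product of $O_r(1)$ gates.

Over $\C$, if products of $m$ structured matrices are Zariski dense, then $2m$ factors give every invertible matrix. This is how Ye and Lim \cite{YL} treat Toeplitz matrices, and how Ye \cite{Ye} treats companion matrices, which correspond to $R=\{1,\dots,r\}$. We obtain density from a standard dimension-growth argument, and then show that one extra sweep makes the doubling work over a large prime field.

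\begin{prop}\label{prop:dense}
The products of $r^2-1$ invertible complex $R$-atomic matrices are Zariski dense in $\GL_r(\C)$.
\end{prop}
\begin{proof}
Let $\A$ be the set of invertible complex $R$-atomic matrices, and let $V_k$ be the closure in $\GL_r(\C)$ of the set $\A^k$ of products of $k$ of them. Each $V_k$ is irreducible, and $\dim V_1=|R|\ge2$. Both $V_kP$ and $\A V_k$ are contained in $V_{k+1}$.

If $\dim V_{k+1}=\dim V_k$, then $V_{k+1}=V_kP$. In that case
$$\A^{k+2}\subseteq\A V_kP\subseteq V_{k+1}P,$$
so $\dim V_{k+2}=\dim V_{k+1}$. Thus the dimension increases strictly until it becomes constant. Every gate and every invertible diagonal matrix lies in $\A^r$, so $V_k=\GL_r(\C)$ for some $k$. Therefore $\dim V_k\ge\min(k+1,r^2)$ for all $k$.
\end{proof}

For a prime $p$, put $G=\GL_r(\Z_p)$. Let $G$ act on complex functions on $G$ by $(gf)(x)=f(g^{-1}x)$, and use the inner product given by the uniform probability measure. For a subgroup $H$, let $\Pi_H$ be the average of the operators $g\in H$. This is the orthogonal projection onto the $H$-invariant functions. A \emph{gate subgroup} is a subgroup $\{E_{wu}(\lambda)\mid\lambda\in\Z_p\}$ consisting of gates.

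The next estimate is of the kind used by Ershov and Jaikin-Zapirain \cite{EJ} to prove property~(T). We include a direct proof.

\begin{lem}\label{lem:angle}
Any two gate subgroups $U$ and $U'$ satisfy
$$\|\Pi_U\Pi_{U'}-\Pi_{U'}\Pi_U\|\le2\sqrt{2/p}.$$
\end{lem}
\begin{proof}
We may assume that $U$ and $U'$ do not commute. They then generate a group $H$ which is a copy of $\SL_2(\Z_p)$ or of the $3\times3$ unitriangular group, so $|H|\le p^3$. Let $E$ and $E'$ be the corresponding matrix units. The product $(I+aE)(I+bE')(I+cE)$ equals
$$I+(a+c)E+bE'+abEE'+bcE'E+abcEE'E.$$
In the first case its entries determine $b$, $ab$ and $bc$. In the second they determine $b$, $a+c$ and one of $ab$ and $bc$. In both cases the $p^3-p^2$ triples with $b\ne0$ give different products. So for a uniformly random triple, the distribution of the product is within $2/p$ of the uniform distribution on $H$ in the $\ell^1$ norm.

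Put $Z=\Pi_U\Pi_{U'}-\Pi_H$. Then $ZZ^*=\Pi_U\Pi_{U'}\Pi_U-\Pi_H$ has norm at most $2/p$, and the operator in the statement is $Z-Z^*$.
\end{proof}

\begin{prop}\label{prop:mixing}
Let $\varepsilon>0$, and let $p$ be sufficiently large in terms of $r$ and $\varepsilon$. If $Y,Y'\subseteq G$ each have at least $\varepsilon|G|$ elements, then there is a sweep $S$ with $SY\cap Y'\ne\emptyset$.
\end{prop}
\begin{proof}
List the gate subgroups as $U_1,\dots,U_k$, first those with target $1$, then those with target $2$, and so on up to $r$. Here $k\le r^2$. Let $T$ be the group of matrices $\operatorname{diag}(\alpha,1,\dots,1)$ with $\alpha\ne0$. Every product $S=u_k\cdots u_1\tau$ with $u_i\in U_i$ and $\tau\in T$ is a sweep, because the consecutive operations on one register combine into a single step.

Put $B=\Pi_{U_k}\cdots\Pi_{U_1}$ and $H=\SL_r(\Z_p)$. In the product $\Pi_{U_i}B$, move the first factor to the right until it meets the other copy of $\Pi_{U_i}$. Lemma~\ref{lem:angle} gives $\|\Pi_{U_i}B-B\|=O_r(p^{-1/2})$. Since $g\Pi_{U_i}=\Pi_{U_i}$ for $g\in U_i$, it follows that
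$$\|gB-B\|=O_r(p^{-1/2})$$
for every gate $g$. The same estimate holds for every $g\in H$, as $g$ is a product of $O_r(1)$ gates. Averaging over $H$ and using $\Pi_HB=\Pi_H$, we get $\|B-\Pi_H\|=O_r(p^{-1/2})$.

Every element of $G$ is uniquely a product of an element of $H$ and an element of $T$, so $\Pi_H\Pi_T=\Pi_G$. For uniformly random $u_1,\dots,u_k,\tau$, the mean of $|SY\cap Y'|/|G|$ is therefore
$$\langle B\Pi_T1_Y,1_{Y'}\rangle\ge\varepsilon^2-O_r(p^{-1/2}).$$
This is positive for large $p$.
\end{proof}

\begin{thm}\label{thm:large}
For every $r\ge2$ there is a number $p_0(r)\ge r$ with the following property. If every prime factor of $s$ is at least $p_0(r)$, then $N_n(R)$ is linearly $s$-solvable for all $n\ge2r^2+r-2$.
\end{thm}
\begin{proof}
Only finitely many sets have maximum $r$, so we may fix $R$. Put $m=r^2-1$. The product of $m$ $R$-atomic matrices is a polynomial function of their coefficients, of degree at most $m$. By Proposition~\ref{prop:dense} it has dense image over $\C$, so some $r^2\times r^2$ minor of its Jacobian matrix is a non-zero polynomial. Choose an integer point at which neither this minor nor the determinant of the product vanishes. Keep the $r^2$ variables indexing the minor, and fix the others at their values at this point. We obtain an integer polynomial map $\Phi$, from $r^2$ variables to $r\times r$ matrices, such that
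$$J=\det(\Phi)\cdot\det(d\Phi)$$
is a non-zero polynomial. Here $d\Phi$ is the Jacobian matrix of $\Phi$.

For all sufficiently large primes $p$, the Schwartz--Zippel lemma shows that $J(\xi)\ne0$ for at least half of the points $\xi\in\Z_p^{r^2}$. Let $Y\subseteq G$ be the image of these points under $\Phi$. Each such point is an isolated point of its fibre over the algebraic closure. By B\'ezout's inequality, a fibre has at most $m^{r^2}$ isolated points. Hence $|Y|\ge\varepsilon|G|$, where $\varepsilon=\frac12m^{-r^2}$. Take $p$ large enough for Proposition~\ref{prop:mixing} with this $\varepsilon$. These conditions on $p$ do not involve $n$.

Write $n=2m+r+e$ with $e\ge0$, and put $Y'=\{P^{-e}y^{-1}\mid y\in Y\}$. Proposition~\ref{prop:mixing} gives a sweep $S$, a matrix $y\in Y$ and a point $\xi$ with $J(\xi)\ne0$ such that
$$yP^eS\,\Phi(\xi)=I_r\qquad\text{over }\Z_p.$$
The left side is a product of $m+e+r+m=n$ $R$-atomic matrices.

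To pass to $\Z_{p^k}$, lift the coefficients of the atomic factors of $yP^eS$ arbitrarily, and call the resulting invertible product $W$. Since $d\Phi(\xi)$ is invertible modulo $p$, Hensel's lemma gives a lift $\tilde\xi$ of $\xi$ with $\Phi(\tilde\xi)=W^{-1}$ over $\Z_{p^k}$. This proves the theorem for prime powers. The Chinese remainder theorem, applied to the coefficients of each factor, gives the general case.
\end{proof}

The constant $2$ cannot be reduced. The following obstruction was suggested by a derivative argument of Gonz\'alez and Karu \cite[Remark 2.5]{GK}, which concerns polynomials that are supported on a triangle and vanish to high order at a point.

\begin{prop}\label{prop:trace}
Let $r\ge3$ and $n=2r^2-4r+1$. If $N_n(\{r-1,r\})$ is linearly $s$-solvable, then $s$ divides $r-1$.
\end{prop}
\begin{proof}
Let $X_k=\alpha_kX_{k-r}+\beta_kX_{k-r+1}$ be a solution. Introduce an indeterminate $z$, and replace $\beta_k$ by $z\beta_k$ whenever $r$ divides $k$. Let $M(z)$ be the resulting product of $n$ atomic matrices over $\Z_s[z]$. Then $M(1)=I_r$, and $\det M(z)=\pm\prod_k\alpha_k$ does not depend on $z$. Differentiating the determinant at $z=1$ gives
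$$\operatorname{tr}M'(1)=0.$$

The entry $M(z)_{ii}$ is the sum, over directed paths from $v_i$ to $v_{n+i}$, of the products of the coefficients on their edges. The only solution of $n=a(r-1)+br$ in non-negative integers is $(a,b)=(r-1,r-2)$. So every such path has exactly $r-1$ edges of length $r-1$. Edges of length $r$ preserve residues modulo $r$, so the heads of the shorter edges have residues $i-1,i-2,\dots,i-(r-1)$. The path therefore collects one factor $z$ if $i<r$, and none if $i=r$.

As $M(1)_{ii}=1$, the diagonal of $M(z)$ is $(z,\dots,z,1)$. Hence $r-1=\operatorname{tr}M'(1)=0$ in $\Z_s$.
\end{proof}

\begin{cor}\label{cor:sharp}
If $r\ge3$ and every prime factor of $s$ is at least $p_0(r)$, then
$$2r^2-4r+2\le\max_Rn_1(R,s)\le2r^2+r-2,$$
where $R$ ranges over the sets with $\gcd(R)=1$ and $\max(R)=r$.
\end{cor}
\begin{proof}
Such an $s$ does not divide $r-1$. Apply Proposition~\ref{prop:trace} and Theorem~\ref{thm:large}.
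\end{proof}

For linear solvability over all alphabets at once, our results place the best leading constant between $2$ and $217$. We do not know whether it equals $2$, nor whether the powers of $\kappa$ in Theorem~\ref{thm:diameter} can be removed. We end with an example which explains one of the computer searches in \cite[Section 3]{Atkins}.

\begin{ex}
In a linear solution $X_k=\alpha_kX_{k-r}+\beta_kX_{k-1}$ of $N_n(\{1,r\})$, every $\alpha_k$ is a unit, because $\prod_k\alpha_k=\pm1$. Solving each equation for $X_{k-r}$ and reversing the order of the vertices gives a linear solution of $N_n(\{r-1,r\})$. So Proposition~\ref{prop:trace} also holds for $R=\{1,r\}$. For $r=3$, it shows that $N_7(\{1,3\})$ is not linearly $s$-solvable for any $s\ge3$. Atkins gave a solution for $s=2$ and excluded $s=3$ by exhaustive search.
\end{ex}

\end{document}
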